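# Can Local Updates Make Federated Learning Generalize Where Parallel SGD Cannot?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), local updates on heterogeneous data cause client drift, which is usually treated as a source of error. We prove that this drift can decide whether a neural network generalizes at all. We study two-layer networks and targets that depend on a few unknown directions of $\mathbb R^p$. Clients differ only in the means of their inputs, and the pooled inputs are standard Gaussian. For **every** such target with finite moments and every fixed $R$, FedAvg with $2\le K\le p^{1/R}$ local steps and a layer-wise server schedule reaches any fixed test error in $O(1)$ rounds, using $O(p^{1+1/R}/K)$ samples. Two local steps thus give nearly linear sample complexity, and more steps give linear complexity. With $K=1$, no polynomial number of samples suffices for all targets in that many rounds, whatever the learning rates. Under noisy aggregation over large cohorts, the failure extends to all architectures and any polynomial number of rounds. In that setting it also extends to every $K$ when the clients are homogeneous.

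## 1 Introduction

In FedAvg [2], each client takes $K$ stochastic gradient descent (SGD) steps before the server averages the results. The case $K=1$ is parallel SGD. When clients have different distributions, their models drift apart during the local steps, and much of FL theory is devoted to bounding or cancelling this drift [5, 7]. Yet experiments show that local updates sometimes improve test accuracy [3], though not always [4].

Ju, Yang, Liu, Liang and Shroff [1] asked how local updates and heterogeneity jointly affect generalization. As a first step, they computed the test error of FedAvg for Gaussian linear regression. A linear model has fixed features, so their analysis leaves open the following question.

> **(Q)**: Can local updates on heterogeneous data let a neural network learn features that parallel SGD cannot learn, and how does the gain depend on $K$?

We answer (Q) for Gaussian multi-index targets, the standard test case for feature learning. Our contributions are as follows.

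- **One local step fails.** For every $q$ there is a target on which parallel SGD has trivial test error, even with $p^{(q-1)/4}$ samples per round. This holds for all learning rates, momentum and weight decay, and for a number of rounds that grows polynomially with $p$ (Theorem 1).

- **Two local steps learn every target.** We derive the hidden layer produced by FedAvg in closed form (Theorem 2). We then show that $O(p^{1+1/R}/K)$ samples and $O(1)$ rounds suffice (Theorem 3). The exponent of $p$ does not depend on the target, and four samples per client are enough.

- **Each ingredient is needed.** Under noisy aggregation over large cohorts, the gain disappears if we remove the second local step, the heterogeneity, or the trainable hidden layer (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, Sections 5–8 prove them, and Section 9 concludes. Three auxiliary lemmas are proved in the supplemental material.

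## 2 Related Work

**1) Local updates in optimization.** For homogeneous smooth convex problems, the better of accelerated minibatch SGD and accelerated single-machine SGD is min-max optimal up to logarithms [6]. Under heterogeneity, Local SGD can improve on minibatch SGD when the clients' Hessians are similar [7]. In such guarantees, heterogeneity is a cost.

**2) Local updates and generalization.** Gu et al. [8] show that local steps strengthen a drift toward flat minima. Collins et al. [9] prove that FedAvg recovers a shared linear representation of different regression tasks, which helps after fine-tuning. A related mechanism appears in multi-task ReLU networks with task-specific heads [10]. The closest separation in test error is due to Bao, Crawshaw and Liu [11]. They design a data model on which a convolutional network learns all features with local updates and misses some with global updates. Our positive result covers all multi-index targets, with one labeling function shared by all clients. Our lower bounds cover whole classes of algorithms and give a gap larger than any fixed polynomial.

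**3) Feature learning.** With i.i.d. Gaussian inputs, the cost of SGD is governed by the low-degree Hermite coefficients of the target [13, 14, 15]. Reusing batches helps for some targets [17]. However, for every $q$ there are targets that require $\Omega(p^{q/2})$ samples in the statistical-query and low-degree models [16]. Nearly linear sample complexity is known for networks under a nondegeneracy condition on the target [18].

It is also known that departing from this sampling model can help. Examples include correlated examples [19] and randomly perturbed input distributions [20]. Cornacchia, Mikulincer and Mossel obtain gradient-based versions, using one random shift common to all data [21] or a difference loss along a random walk [22]. In our setting the pooled distribution remains the hard one, and the number of local steps determines whether the correlation within a client is used.

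We borrow several ideas. The second-order expansion of local SGD is that of Reptile [12]. Large hidden-layer steps followed by convex training of the output layer come from [14], and their use as a power iteration from [18]. Products of two estimates from one task are used to find subspaces in [26]. Theorem 4 adapts the correlation method for statistical queries and noisy gradient descent [23, 24].

## 3 System Model

### 3.1 The Ground-Truth Model and the Learning Model

Labels follow
$$y=g(U^\top x)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$
where the noise is independent and $U\in\mathbb R^{p\times s}$ is unknown with orthonormal columns. The number $s\ge1$ and the link function $g$ stay fixed as $p$ grows.

**Assumption 1.** The link $g$ has finite moments of all orders under $\mathcal N(0,I_s)$, and it depends on every direction of $\mathbb R^s$.

The second condition loses nothing, since otherwise we can reduce $s$.

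The learning model is the two-layer network
$$f(x)=\sum_{j=1}^N a_j\,\phi(w_j^\top x+b_j).$$
The activation $\phi:\mathbb R\to[-1,1]$ is $C^2$, with $\phi'>0$ and with $\phi',\phi''$ bounded. An example is $\tanh$. The matrix $W$ has rows $w_j^\top$. We initialize $a=0$ and draw $w_{j,0}\sim\mathcal N(0,I_p/p)$ and $b_j\sim\mathcal N(0,1)$ independently. The $b_j$ are not trained.

### 3.2 Data Distribution and Heterogeneity

**Assumption 2.** Each round uses $m$ new independent clients. A client has an unobserved mean $\mu\sim\mathcal N(0,\rho I_p)$. Given $\mu$, it holds $n$ independent samples with $x\sim\mathcal N(\mu,(1-\rho)I_p)$.

The constant $\rho\in[0,1)$ measures heterogeneity, and $\rho=0$ is the homogeneous case. For every $\rho$, the pooled input distribution is $\mathcal N(0,I_p)$. Changing $\rho$ therefore changes neither the population risk nor the test distribution.

### 3.3 Federated Learning Process

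A client splits $n=2K$ samples into $K$ batches of size two. On a batch $B=\{(x,y),(x',y')\}$ it uses the square loss with a fitted intercept:
$$\ell(a,W;B)=\min_{c}\tfrac12\big[(y-f(x)-c)^2+(y'-f(x')-c)^2\big]=\tfrac14\big(y-y'-f(x)+f(x')\big)^2 .$$
Starting from the server's model, client $i$ takes one SGD step per batch on both layers, with learning rate $\eta$. It returns the total change $(\Delta a_{(i)},\Delta W_{(i)})$. As in [5], the server has its own learning rates:
$$W_t=W_{t-1}+\frac{\beta^W_t}{m}\sum_{i=1}^m\Delta W_{(i)},\qquad a_t=a_{t-1}+\frac{\beta^a_t}{m}\sum_{i=1}^m\Delta a_{(i)} .$$

Given positive integers $R,R'$ and $K\ge2$, we set $\eta=p^{-7}$, $\gamma=p^{1/(2R)}$, and
$$(\beta_t^W,\beta_t^a)=\begin{cases}\Big(\gamma\big/\big(\eta^2\binom K2\big),\ 0\Big),&1\le t\le R,\\[4pt] \big(0,\ 1/(2N\eta K)\big),&R<t\le R+R'.\end{cases}\tag{1}$$
In a last round, the server averages $y-f(x)$ over one sample per client and adds this intercept to $f$. The result is $\hat f$, and the total number of rounds is $T=R+R'+1$.

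Layer-wise schedules of this kind are common in the theory of feature learning [14, 15, 18]. The exponent in $\eta$ is not optimized.

### 3.4 Generalization Performance Metric

The test error is the excess risk on a sample from a new client:
$$L(f)=\mathbb E_{x\sim\mathcal N(0,I_p)}\big(f(x)-g(U^\top x)\big)^2 .$$

### 3.5 Extra Notations

Write $z=U^\top x$ and $P^\perp=I-UU^\top$. Let $H_\nu$ be the orthonormal Hermite polynomials, and let $\hat g_\nu$ be the coefficients of $g$. Constants $C$ may depend on $g,s,\sigma,\rho,\phi$. In the proofs of Theorems 2 and 3 they may also depend on $N,R,R'$ and the target accuracy. They never depend on $p,m,n,K$.

The Hobby–Rice theorem [25] states that, for any $q$ integrable functions on an interval, some $\pm1$-valued function with at most $q$ sign changes is orthogonal to all of them. Apply it to $1,z,\dots,z^{q-1}$ after the Gaussian quantile transform. This gives a link
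$$g_q:\mathbb R\to\{-1,1\}\quad\text{whose Hermite coefficients of degree less than $q$ vanish.}$$
Our lower bounds use the target $g_q(u^\top x)$ for a unit vector $u$. The zero predictor has test error $1$ on this target.

## 4 Main Results

### 4.1 The $K=1$ Case

A *one-step method* trains a model $f(x)=F(Wx)$, where $W\in\mathbb R^{N\times p}$ is initialized as in Section 3.1. The differentiable function $F$ represents the biases and all later layers. The server may change $F$ arbitrarily between rounds.

In each round, every client computes the gradient in $W$ of its square loss on all $n$ samples, at the server's model. The loss may be plain, or it may have an intercept fitted on each of several fixed groups of at least two samples. The server then chooses the new rows of $W$ anywhere in the span of the initial rows and the rows of all averaged gradients so far. This class contains parallel SGD with arbitrary layer-wise learning rates, momentum and weight decay.

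**Theorem 1.** *Fix $q\ge2$, $\sigma>0$ and $\rho\in[0,1)$, and let the target be $g_q(u^\top x)$. Suppose that*
$$NT\le p^{1/20},\qquad n\le\sqrt p,\qquad mn\le p^{(q-1)/4}.$$
*Then, with probability $1-o(1)$ as $p\to\infty$, the output of any $T$-round one-step method satisfies $L(\hat f)\ge1-p^{-q/4}$.*

The proof is in Section 5.

**Insight 1) Averaging after one step discards what the clients know.** A shifted client sees a linear correlation between $u^\top x$ and $y$. Its sign varies across clients, and its mean is zero. The averaged gradient is linear in these correlations, so they cancel.

### 4.2 The General $K\ge2$ Case

Define
$$c(\mu)=\operatorname{Cov}(z,y\mid\mu),\qquad \Gamma=\mathbb E\big[c(\mu)c(\mu)^\top\big],\qquad M=\frac{mK^2}{p^{1+1/R}} .$$
For standard normal variables $\zeta,\zeta'$ with correlation $\rho$, let $\kappa(b)=\mathbb E[\phi'(\zeta+b)\phi'(\zeta'+b)]>0$. Also let $\xi_j=\sqrt p\,U^\top w_{j,0}\sim\mathcal N(0,I_s)$.

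**Theorem 2.** *Fix $\rho\in(0,1)$, $N$ and $R$, and let $2\le K\le p^{1/R}$. If $p\to\infty$ and $M\to\infty$, then after $R$ rounds of schedule (1), every neuron satisfies*
$$w_{j,R}=\kappa(b_j)^R\,U\,\Gamma^R\xi_j+P^\perp w_{j,0}+o_P(1)\tag{2}$$
*in Euclidean norm. Moreover, $\Gamma$ is positive definite for every link satisfying Assumption 1.*

The proof is in Section 6.

**Insight 2) Client drift performs a power iteration.** An early local step writes the client's correlation $c(\mu)$ into the output layer. A later step multiplies it by an independent estimate of the same correlation. The product $c(\mu)c(\mu)^\top$ survives averaging. For $s=1$, the proof gives
$$\Gamma=(1-\rho)^2\sum_{\nu\ge1}\nu\,\rho^{\nu-1}\hat g_\nu^2 .$$
For $g_q$ with $q\ge2$, this vanishes at $\rho=0$ and as $\rho\to1$. The signal is therefore strongest at an intermediate level of heterogeneity.

The next theorem is our main result.

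**Theorem 3.** *Fix any link satisfying Assumption 1, any $\rho,\varepsilon\in(0,1)$, any $\sigma\ge0$ and any integer $R\ge1$. There are constants $N,R',M_0$, independent of $p,K,m,U$, with the following property. If*
$$p\ge M_0,\qquad 2\le K\le p^{1/R},\qquad m\ge M_0\,\frac{p^{1+1/R}}{K^2},$$
*then FedAvg with schedule (1) achieves $L(\hat f)\le\varepsilon$ with probability at least $1-\varepsilon$. With the smallest admissible $m$, it uses $O(1)$ rounds and $O(p^{1+1/R}/K)$ samples in total.*

The proof is in Section 7.

**Insight 3) The second local step changes the exponent, and further steps divide the sample bound by $K$.** Take the target $g_q$ with $\sigma>0$, fix $R\ge3$, and use the network and number of rounds from Theorem 3. Theorems 1 and 3 give the following comparison.

| Local steps | Samples per round | Test error |
|---|---|---|
| $K=1$, any learning rates, $n\le\sqrt p$ | up to $p^{(q-1)/4}$ | at least $1-o(1)$ |
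| $K=2$ | $O(p^{1+1/R})$ | at most $\varepsilon$ |
| $K=\lfloor p^{1/R}\rfloor$ | $O(p)$ | at most $\varepsilon$ |

Here $q$ and $R$ can be arbitrarily large. The order $p$ in Theorem 3 cannot be improved, since noisy linear regression already requires it.

### 4.3 Arbitrary $K$ and Arbitrary Models

We now remove all restrictions on the architecture and the server. Let the labels be $y=g_q(u^\top x)\in\{\pm1\}$. In round $t$, based on the history, the server chooses a vector-valued map $\Psi_t(X,Y)$ of a client's $n$ inputs $X$ and $n$ labels $Y$. Define its scale by $S_t^2=\mathbb E_X\max_Y\|\Psi_t(X,Y)\|^2\in(0,\infty)$. The server receives
$$\frac1m\sum_{i=1}^m\Psi_t(X_{(i)},Y_{(i)})+\mathcal N(0,\tau^2S_t^2I).$$
We call this *aggregation with precision $\tau$*. It is the federated form of the noisy-gradient model of [24]. The output $\hat f$ is any function of the history, which includes the server's random seed.

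**Theorem 4.** *Let $q\ge2$ and $n\le p/16$, and let $u$ be uniform on the unit sphere. Suppose that either*

1. *every $\Psi_t$ is affine in $Y$, or*
2. *$\rho=0$.*

*Then, after $T$ rounds of aggregation with precision $\tau$,*
$$\Pr\big(L(\hat f)\le0.99\big)\le\frac T\tau\Big(\frac1{\sqrt m}+C\sqrt n\,p^{-q/4}\Big)+Cp^{-q/2}.$$
*In contrast, Theorem 3 remains valid for these targets under aggregation with any precision $\tau\le p^{-12}$.*

The proof is in Section 8.

**Insight 4) The gain needs local updates, heterogeneity and a hidden layer together.** Any function of a single binary label is affine in that label. Case 1 therefore covers $K=1$ for every architecture and every per-example loss, as well as the loss of Section 3.3. It also covers every $K$ for linear or fixed-feature models with square loss, including the algorithms of [1]. Case 2 covers arbitrary local computation on homogeneous clients.

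For example, fix $D\ge12$ and take $\tau=p^{-12}$, $m\ge p^{5D}$ and $q\ge8D+4$. All of these methods fail after $p^D$ rounds. Two local steps on heterogeneous clients succeed in $O(1)$ rounds.

## 5 Proof of Theorem 1

Let $V_t$ be the span of the initial rows and the rows of the averaged gradients through round $t$. Put $\psi_t=\|P_{V_t}u\|^2$. The output depends on $x$ only through $P_{V_T}x$, so Lemma 1(a) gives
$$L(\hat f)\ge1-\sum_{\nu\ge q}\hat g_\nu^2\psi_T^\nu\ge1-\psi_T^q .$$
It suffices to show that $\psi_T\le p^{-1/4}$ with probability $1-o(1)$. Since $\mathbb E\psi_0=N/p$, we have $\psi_0\le p^{-1/2}$ with probability $1-o(1)$.

**Step 1: One round.** Condition on the past. Write $V=V_{t-1}$ and $\psi=\psi_{t-1}$, and suppose $\psi\le p^{-1/4}$. Let $\tilde u$ be the unit vector along $u-P_Vu$. Index the samples of the round by $l\le mn$, and decompose
$$x_l=P_Vx_l+\zeta_l\tilde u+\hat x_l .$$
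The vectors $\hat x_l$ lie in a space of dimension $p'\ge p/2$. Let $\hat X$ be the matrix with these columns.

The three arrays in this decomposition are independent. In each coordinate, their covariance across samples is a block-diagonal matrix $\Sigma$ with blocks $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Let $\mathcal G$ be the $\sigma$-field generated by all the $P_Vx_l$.

Row $j$ of the averaged gradient is proportional to
$$\sum_l(\tilde y_l-\tilde f_l)\,\partial_jF(Wx_l)\,x_l .$$
Here $\tilde y_l$ and $\tilde f_l$ are the label and the prediction, minus their group means if an intercept is fitted. Both $\tilde f_l$ and $\partial_jF(Wx_l)$ are $\mathcal G$-measurable.

Put $r_l=(\tilde y_l-\tilde f_l)/(1+|\tilde f_l|)$. Let $Q$ be a $\mathcal G$-measurable matrix whose columns form an orthonormal basis for the column space of $\big((1+|\tilde f_l|)\,\partial_jF(Wx_l)\big)_{l,j}$. It has at most $N$ columns. Set $A=\operatorname{diag}(r)Q$.

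Every vector of $V_t\cap V^\perp$ has the form $(\zeta^\top Av)\tilde u+\hat XAv$. Hence, whenever $\hat XA$ is injective,
$$\psi_t-\psi\le\sup_{v\ne0}\frac{(\zeta^\top Av)^2}{\|\hat XAv\|^2}.\tag{3}$$
If $Q$ has no columns, then $\psi_t=\psi$.

**Step 2: The numerator.** We have $A^\top\zeta=Q^\top\chi$, where $\chi_l=r_l\zeta_l$. Given $\mathcal G$, the entries of $\chi$ have second moments at most $C$, and entries from different clients are independent. Thus $\operatorname{Cov}(\chi\mid\mathcal G)\preceq CnI$.

For the mean, $|\mathbb E[\chi_l\mid\mathcal G]|\le|\mathbb E[\tilde y_l\zeta_l\mid\mathcal G]|$. The variable $\tilde y_l$ is a combination of labels $y_{l'}$ whose coefficients have absolute sum at most $2$. Also,
$$\mathbb E[y_{l'}\zeta_l\mid\mathcal G]=\Sigma_{ll'}\,\mathbb E[y_{l'}\zeta_{l'}\mid\mathcal G].$$
By Lemma 1(b) with $\lambda=\psi\le1/2$, the last conditional expectation has second moment at most
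$$\sum_{\nu\ge q}\nu\psi^{\nu-1}\hat g_\nu^2\le q\psi^{q-1}.$$
Therefore
$$\mathbb E\|A^\top\zeta\|^2\le CnN+4q\,mn\,\psi^{q-1}\le CnN .$$
Let $\delta=p^{-1/16}$. By Markov's inequality, $\|A^\top\zeta\|^2\le n/\delta$ except with probability $C\delta N$.

**Step 3: The denominator.** Given $\mathcal G$, the variable $\tilde y_l$ is the sum of a variable bounded by $2$ and an independent Gaussian with variance in $[\sigma^2/2,\sigma^2]$. Its density at a point $w$ is thus at most $C/(1+|w|)$. For $\delta\le1/2$, the condition $|w-\tilde f_l|\le\delta(1+|\tilde f_l|)$ implies $1+|w|\ge(1+|\tilde f_l|)/2$. It follows that $\Pr(|r_l|\le\delta\mid\mathcal G)\le C\delta$.

If $Q_l^\top$ denotes row $l$ of $Q$, then
$$A^\top A\succeq\delta^2\Big(I-\sum_{l:\,|r_l|\le\delta}Q_lQ_l^\top\Big).$$
The subtracted matrix has expected trace at most $C\delta N$. So $A^\top A\succeq\delta^2I/2$ except with probability $C\delta N$.

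Given $A$, the $p'$ rows of $\hat XA$ are independent Gaussians with covariance $A^\top\Sigma A\succeq(1-\rho)A^\top A$. A standard Gaussian $p'\times N'$ matrix has least singular value at least $\sqrt{p'}-\sqrt{N'}-w$ except with probability $e^{-w^2/2}$ [27]. Hence $\|\hat XAv\|^2\ge\delta^2p\|v\|^2/C$ for all $v$, except with an additional probability $e^{-p/C}$.

**Step 4: Summing over rounds.** By (3), each round increases $\psi$ by at most $Cn/(\delta^3p)\le Cp^{-5/16}$, except with probability $C\delta N+e^{-p/C}$. The total increase is at most $Cp^{1/20-5/16}=o(p^{-1/4})$, so the hypothesis of Step 1 is maintained. The total failure probability is $O(p^{1/20-1/16})+o(1)=o(1)$. ∎

## 6 Proof of Theorem 2

**Step 1: Positive definiteness.** Write $U^\top\mu=\sqrt\rho\,\xi$ and $z=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi'$, with $\xi,\xi'$ independent standard Gaussians. Then $c(\mu)=\sqrt{1-\rho}\,\mathbb E[g(z)\xi'\mid\xi]$. Given a unit vector $v\in\mathbb R^s$, rotate coordinates so that $v$ is the first basis vector. Lemma 1(b) gives
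$$v^\top\Gamma v=(1-\rho)^2\sum_{\nu:\,\nu_1\ge1}\nu_1\rho^{|\nu|-1}\hat g_\nu^2 .$$
This is positive because $g$ depends on the direction $v$.

**Step 2: The drift.** Fix a neuron, with current weight $w$ and bias $b$. For a client's $k$-th batch, define
$$h_k=\tfrac12(y-y')\big(\phi(w^\top x+b)-\phi(w^\top x'+b)\big),\qquad J_k=\nabla_wh_k,$$
and let
$$D=\binom K2^{-1}\sum_{l<k}h_lJ_k .$$
The server's output layer is zero throughout the first $R$ rounds. By Lemma 2(c), the neuron's weight evolves as
$$w_{t+1}=w_t+\gamma\bar D+E_t,\tag{4}$$
where $\bar D$ is the average of $D$ over the $m$ clients. Since $K\le p$ and $\gamma\le\sqrt p$, the remainder satisfies
$$\mathbb E\|E_t\|\le C\gamma\eta K\cdot Kp^{7/2}\le C/p .$$

**Step 3: Mean of the drift.** Put $\omega=U^\top w$ and $\zeta=(P^\perp w)^\top x+b$. Let $\tilde y=y-\mathbb E[y\mid\mu]$ and $\pi=\mathbb E[\phi'(\zeta)\mid\mu]$. The conditional means of $h_k$ and $J_k$ are
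$$\bar h=\mathbb E[\tilde y\,\phi(\zeta+\omega^\top z)\mid\mu],\qquad \bar J=\mathbb E[\tilde y\,\phi'(\zeta+\omega^\top z)\,x\mid\mu].$$

Given $\mu$, the vector $P^\perp x$ is independent of $(z,y)$. Hence $\mathbb E[\tilde y\phi(\zeta)\mid\mu]=0$ and $\mathbb E[\tilde y\phi'(\zeta)P^\perp x\mid\mu]=0$. Taylor's formula in $\omega^\top z$ now gives, for every unit vector $v$ orthogonal to the columns of $U$,
$$\begin{aligned}\bar h&=O(\|\omega\|),&\bar h&=\pi\,c(\mu)^\top\omega+O(\|\omega\|^2),\\ v^\top\bar J&=O(\|\omega\|),\qquad&U^\top\bar J&=\pi\,c(\mu)+O(\|\omega\|).\end{aligned}\tag{5}$$
These bounds hold in $L^4$ over $\mu$. Their constants involve only the bounds on $\phi',\phi''$ and moments of $y$, $z$ and $v^\top x$, so they do not depend on $p$.

Different batches are independent given $\mu$, so $\mathbb ED=\mathbb E[\bar h\bar J]$. Moreover, $\pi$ depends only on $P^\perp\mu$ and $c(\mu)$ only on $U^\top\mu$, so they are independent. Thus (5) yields
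$$U^\top\mathbb ED=\mathbb E[\pi^2]\,\Gamma\omega+O(\|\omega\|^2),\qquad\|P^\perp\mathbb ED\|\le C\|\omega\|^2.\tag{6}$$
The scalar $\mathbb E[\pi^2]$ is a $C$-Lipschitz function of $\|P^\perp w\|$, and it equals $\kappa(b)$ when $\|P^\perp w\|=1$.

**Step 4: Second moment of the drift.** Let $\tilde h_l=h_l-\bar h$ and $\tilde J_k=J_k-\bar J$. Then
$$\sum_{l<k}h_lJ_k=\binom K2\bar h\bar J+\bar J\sum_l(K-l)\tilde h_l+\bar h\sum_k(k-1)\tilde J_k+\sum_{l<k}\tilde h_l\tilde J_k .$$
Project on a unit vector $v$. Given $\mu$, the two middle sums have independent centered terms. The last sum is a martingale in $k$, with second moment $\binom K2\operatorname{Var}(h_1\mid\mu)\operatorname{Var}(v^\top J_1\mid\mu)$. Since $h_1$ and $v^\top J_1$ are bounded in $L^4$, Cauchy–Schwarz gives
$$\mathbb E(v^\top D)^2\le C\Big(\|\bar h\|_{L^4}^2+\frac1K\Big)\Big(\|v^\top\bar J\|_{L^4}^2+\frac1K\Big).$$
We always have $\|v^\top\bar J\|_{L^4}\le C$. Using (5) and summing over an orthonormal basis,
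$$\mathbb E\|U^\top D\|^2\le C\Big(\|\omega\|^2+\frac1K\Big),\qquad\mathbb E\|P^\perp D\|^2\le Cp\Big(\|\omega\|^2+\frac1K\Big)^2.\tag{7}$$

**Step 5: Induction over rounds.** Let $\omega_t=U^\top w_t$ and $\xi^{(t)}=\gamma^{R-t}\omega_t$. Since $\gamma^R=\sqrt p$, we have $\xi^{(0)}=\xi_j$. We claim that, for $0\le t\le R$,
$$\xi^{(t)}=\kappa(b)^t\Gamma^t\xi_j+o_P(1),\qquad\|P^\perp(w_t-w_0)\|=o_P(1).\tag{8}$$

The case $t=0$ is immediate. Suppose (8) holds for some $t<R$. Then $\|P^\perp w_t\|\to1$ in probability and $\|\omega_t\|=O_P(1/\gamma)$. Because $K\le\gamma^2$, we also have $\|\omega_t\|^2=O_P(1/K)$.

Apply (6), (7) and Chebyshev's inequality to (4), conditionally on the past. This gives
$$\xi^{(t+1)}=\frac{\xi^{(t)}}\gamma+\big(\kappa(b)+o_P(1)\big)\Gamma\xi^{(t)}+O_P\Big(\frac1\gamma+\sqrt{\frac p{mK}}+\frac1{\sqrt p}\Big),$$
$$\|P^\perp(w_{t+1}-w_t)\|=O_P\Big(\frac1\gamma+\frac{\gamma\sqrt p}{K\sqrt m}+\frac1p\Big).$$
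Now $\gamma\to\infty$, $\gamma^2p/(K^2m)=1/M$, and $p/(mK)=K/(\gamma^2M)\le1/M$. All error terms vanish, which proves (8) for $t+1$. The case $t=R$ is (2). ∎

## 7 Proof of Theorem 3

We choose $N$ and $R'$ first. We then show that, along every admissible sequence with $p,M\to\infty$, the failure probability has limit superior at most $\varepsilon/2$. This implies the existence of $M_0$.

**Step 1: A good output layer exists.** Let $\omega_j^*=\kappa(b_j)^R\Gamma^R\xi_j$. The pairs $(\omega^*_j,b_j)$ are i.i.d., and their law does not depend on $p$ or $N$. Since $\Gamma\succ0$ and $\kappa>0$, this law has a positive density on $\mathbb R^{s+1}$.

Set $\varepsilon'=(1-\rho)\varepsilon^2/12$, and let $\bar\phi(w)=\mathbb E\phi(w+\zeta)$ for $\zeta\sim\mathcal N(0,1)$. Lemma 3 provides a function $\alpha$, bounded by some constant $A$, such that
$$g_\alpha(z)=\mathbb E\big[\alpha(\omega_1^*,b_1)\,\bar\phi(\omega_1^{*\top}z+b_1)\big]\quad\text{satisfies}\quad\mathbb E\big(g_\alpha(z)-g(z)\big)^2\le\varepsilon' .$$
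Choose $N,R'\ge A^2/\varepsilon'$. Define
$$a_j^*=\frac{\alpha(\omega_j^*,b_j)}N,\qquad w_j^*=U\omega_j^*+P^\perp w_{j,0},$$
and let $f^*$ be the network with these weights.

For fixed $x$, the value $f^*(x)$ is an average of $N$ i.i.d. terms bounded by $A$. Its variance is at most $A^2/N\le\varepsilon'$. The variable $(P^\perp w_{j,0})^\top x$ is $\mathcal N(0,\|P^\perp x\|^2/p)$ and is independent of $(\omega_j^*,b_j)$. So the mean of $f^*(x)$ is within $CA\,\big|\|P^\perp x\|/\sqrt p-1\big|$ of $g_\alpha(z)$. Therefore
$$\mathbb EL(f^*)\le2\varepsilon'+o(1).$$

By Theorem 2, replacing each $w_j^*$ with $w_{j,R}$ changes $f^*$ by $o_P(1)$ in $L^2$. Define the residual
$$r_a(x)=g(U^\top x)-\sum_ja_j\phi(w_{j,R}^\top x+b_j).$$
By Markov's inequality, with probability at least $1-\varepsilon/2-o(1)$,
$$\operatorname{Var}_x(r_{a^*})\le4\varepsilon'/\varepsilon+o(1).\tag{9}$$

**Step 2: Gradient descent finds an output layer almost as good.** Condition on the first $R$ rounds, and let $\mathcal L(a)=\mathbb E\,\ell(a,W_R;B)$. The two inputs in a batch are $\rho$-correlated standard Gaussians. Lemma 1(a) gives
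$$\mathcal L(a)-\frac{\sigma^2}2=\frac14\,\mathbb E\big(r_a(x)-r_a(x')\big)^2=\frac12\sum_\nu(1-\rho^{|\nu|})\,(\hat r_a)_\nu^2 .$$
Consequently,
$$(1-\rho)\operatorname{Var}_x(r_a)\le2\mathcal L(a)-\sigma^2\le\operatorname{Var}_x(r_a).\tag{10}$$

The function $\mathcal L$ is a convex quadratic with Hessian at most $2NI$. Let $\bar a$ be the result of $R'$ exact gradient steps of size $1/(2N)$, started at $0$. The standard bound for smooth convex functions, which holds against any comparison point, gives
$$\mathcal L(\bar a)-\mathcal L(a^*)\le\frac{N\|a^*\|^2}{R'}\le\frac{A^2}{R'}\le\varepsilon'.$$
On the event (9), inequality (10) then implies
$$\operatorname{Var}_x(r_{\bar a})\le\frac{4\varepsilon'/\varepsilon+2\varepsilon'}{1-\rho}+o(1)\le\frac\varepsilon2+o(1).$$

**Step 3: FedAvg follows gradient descent.** The exact gradient iterates are bounded by a constant. Consider a round $R<t\le R+R'$ that starts from an output layer of norm $O_P(1)$.

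By Lemma 2(b) and (1), the server takes a step of size $1/(2N)$ along the empirical negative gradient, up to an error $O_P(\eta K\cdot Kp^{5/2})=o_P(1)$. The empirical gradient is an average of $m$ independent client terms with bounded second moments. It therefore differs from $\nabla\mathcal L$ by $O_P(m^{-1/2})$. This is $o_P(1)$, because $m\ge M$.

The exact gradient map is nonexpansive and $R'$ is fixed. By induction, the final output layer is $\bar a+o_P(1)$. The last round estimates the mean of its residual to within $O_P(m^{-1/2})$. Hence
$$L(\hat f)=\operatorname{Var}_x(r_{\bar a})+o_P(1),$$
which proves the error bound. The number of samples is at most $2KmT$, which is $O(p^{1+1/R}/K)$ for the smallest admissible $m$. ∎

## 8 Proof of Theorem 4

**Step 1: One message has little correlation with $u$.** Let $\mathbb E_u$ denote expectation over one client's data with target direction $u$. Let $\mathbb E_0$ use the same inputs with independent uniform signs as labels. In both cases of the theorem,
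$$\mathbb E_u\Psi-\mathbb E_0\Psi=\mathbb E_0[\Psi Z_u],$$
where
$$Z_u=\sum_{l=1}^ny_lg_q(u^\top x_l)\ \ \text{in case 1},\qquad Z_u=\prod_{l=1}^n\big(1+y_lg_q(u^\top x_l)\big)-1\ \ \text{in case 2}.$$

Let $u'$ be an independent copy of $u$. Put $\theta=u^\top u'$ and $\chi=\mathbb E_x[g_q(u^\top x)g_q(u'^\top x)]$. By Lemma 1(a), $|\chi|\le|\theta|^q\le\theta^2$. The inner product $\mathbb E_0[Z_uZ_{u'}]$ equals $n\chi$ in case 1 and $(1+\chi)^n-1$ in case 2. In either case, its absolute value is at most $n|\theta|^qe^{n\theta^2}$.

The even moments of $\theta$ are at most those of $\mathcal N(0,1/p)$. Hence $\mathbb E\theta^{4q}\le Cp^{-2q}$ and $\mathbb Ee^{4n\theta^2}\le(1-8n/p)^{-1/2}\le\sqrt2$. By Cauchy–Schwarz,
$$\Big(\mathbb E_{u,u'}\big(\mathbb E_0[Z_uZ_{u'}]\big)^2\Big)^{1/2}\le Cn\,p^{-q/2}.$$
The left side is the Hilbert–Schmidt norm of the operator $\int Z_u\otimes Z_u\,du$, so it bounds the operator norm. Applying this to each coordinate of $\Psi$ gives
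$$\int\|\mathbb E_u\Psi-\mathbb E_0\Psi\|^2\,du\le Cn\,p^{-q/2}\,\mathbb E_0\|\Psi\|^2.\tag{11}$$

**Step 2: The history is almost independent of $u$.** Define a reference process in which the client average is replaced by $\mathbb E_0\Psi_t$ before the noise is added. This process does not depend on $u$.

Two Gaussians with covariance $\tau^2S_t^2I$ and means $v,v'$ have total variation distance at most $\|v-v'\|/(\tau S_t)$. Given the same history, the next observations in the true and reference processes therefore have distance at most
$$\frac{S_t/\sqrt m+\|\mathbb E_u\Psi_t-\mathbb E_0\Psi_t\|}{\tau S_t}.$$
Couple the two processes until their first disagreement. The probability of a disagreement is at most the sum of these bounds, averaged over reference histories. Such histories are independent of $u$, so (11) applies. Averaged over $u$, the disagreement probability is at most
$$\frac T\tau\big(m^{-1/2}+C\sqrt n\,p^{-q/4}\big).$$

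**Step 3: The reference process fails.** Write $g_u(x)=g_q(u^\top x)$. If $L(f)\le0.99$, then $f$ is a nonzero element of $L^2$ and $\langle f/\|f\|,g_u\rangle^2\ge0.01$. The operator bound of Step 1, applied to the functions $g_u$, gives
$$\int\langle f/\|f\|,g_u\rangle^2\,du\le(\mathbb E\chi^2)^{1/2}\le Cp^{-q/2}.$$
By Markov's inequality, the reference process succeeds with probability at most $Cp^{-q/2}$. Adding the disagreement probability proves the lower bound.

**Step 4: Theorem 3 tolerates the noise.** Take $\Psi_t=(\Delta a,\Delta W)$. While the output layer is bounded, Lemma 2(a) gives $S_t\le C\eta K(Kp^3)^{1/2}\le Cp^{-4}$. The noise has $N(p+1)$ coordinates, so its norm is $O_P(\tau p^{-7/2})$.

The server rates in (1) are at most $p^{29/2}$. For $\tau\le p^{-12}$, each server update therefore changes by $O_P(1/p)$. This is absorbed by $E_t$ in (4) and by the error terms in Step 3 of Section 7. ∎

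## 9 Conclusion

Local updates on heterogeneous clients can make hard targets learnable. In our model, their drift runs a power iteration on a matrix whose range is the whole relevant subspace, whatever the link function. FedAvg consequently learns every multi-index target in a constant number of rounds, with nearly linear sample complexity at $K=2$ and linear complexity at $K=\lfloor p^{1/R}\rfloor$. Parallel SGD has no comparable guarantee.

The positive results use Gaussian inputs, fresh clients, a fitted intercept and the layer-wise schedule (1). Their constants depend on the link and are not explicit. Whether the same gain holds with plain averaging and one constant learning rate remains open.

## References

[1] P. Ju, H. Yang, J. Liu, Y. Liang, N. Shroff. Can we theoretically quantify the impacts of local updates on the generalization performance of federated learning? MobiHoc 2024. arXiv:2409.03863.

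[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.

[3] T. Lin, S. Stich, K. K. Patel, M. Jaggi. Don't use large mini-batches, use local SGD. ICLR 2020.

[4] J. J. G. Ortiz, J. Frankle, M. Rabbat, A. Morcos, N. Ballas. Trade-offs of local SGD at scale: an empirical study. Preprint, 2021.

[5] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. ICML 2020.

[6] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

[7] K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

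[8] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR 2023.

[9] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. FedAvg with fine tuning: local updates lead to representation learning. NeurIPS 2022.

[10] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML 2024.

[11] Y. Bao, M. Crawshaw, M. Liu. Provable benefits of local steps in heterogeneous federated learning for neural networks: a feature learning perspective. ICML 2024.

[12] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. Preprint, 2018.

[13] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[14] A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.

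[15] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

[16] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.

[17] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. ICML 2024.

[18] B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. Preprint, 2025.

[19] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. JCSS, 2005.

[20] A. T. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS 2009.

[21] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT 2025.

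[22] E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. Preprint, 2026.

[23] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.

[24] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS 2020.

[25] C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. Proc. AMS, 1965.

[26] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML 2020.

[27] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

## Supplemental Material: Useful Lemmas

Lemma 1 collects standard Hermite identities. Lemma 2 expands the local updates. Lemma 3 is a form of the classical universal approximation argument.

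**Lemma 1.** *Let $g$ be square integrable under the standard Gaussian measure. Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $z=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\xi'$ for $\lambda\in[0,1)$.*

*(a) We have $\mathbb E[g(z)\mid\xi]=\sum_\nu\lambda^{|\nu|/2}\hat g_\nu H_\nu(\xi)$. For $\theta$-correlated standard Gaussian vectors $x,x'$, we have $\mathbb E[g(x)g(x')]=\sum_\nu\theta^{|\nu|}\hat g_\nu^2$.*

*(b) We have*
$$\mathbb E\big(\mathbb E[g(z)\xi_1'\mid\xi]\big)^2=(1-\lambda)\sum_{\nu:\,\nu_1\ge1}\nu_1\lambda^{|\nu|-1}\hat g_\nu^2 .$$

*Proof.* Part (a) is Mehler's formula. For (b), combine Gaussian integration by parts, the identity $\partial_1H_\nu=\sqrt{\nu_1}H_{\nu-e_1}$, and (a). For $\nu_1\ge1$ this gives
$$\mathbb E[H_\nu(z)\xi_1'\mid\xi]=\sqrt{(1-\lambda)\nu_1}\;\lambda^{(|\nu|-1)/2}H_{\nu-e_1}(\xi),$$
and for $\nu_1=0$ the left side is zero. These functions are orthogonal. The map $g\mapsto\mathbb E[g(z)\xi_1'\mid\xi]$ is an $L^2$ contraction by Cauchy–Schwarz, so we may sum the series. ∎

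**Lemma 2.** *Suppose $\eta K\le1$ and $\eta N\le1$. Let a client start from $(a,W)$ with $\|a\|\le A$, and let $\Lambda=1+\max(|y|+\|x\|)$ over its samples. Then $\mathbb E\Lambda^r\le C_rKp^{r/2}$ for every $r\ge1$. With constants that may also depend on $A$ and $N$, the following hold.*

*(a) $\|\Delta a\|+\|\Delta W\|\le C\eta K\Lambda^3$.*

*(b) $\big\|\Delta a+\eta\sum_k\nabla_a\ell(a,W;B_k)\big\|\le C\eta^2K^2\Lambda^5$.*

*(c) If $a=0$, then $\big\|\Delta w_j-\eta^2\sum_{l<k}h_lJ_k\big\|\le C\eta^3K^3\Lambda^7$. Here $h_l,J_k$ are defined as in Section 6, at the starting weight $w_j$.*

*Proof.* For the moment bound, replace the maximum by a sum over the $2K$ samples.

For a batch, put $e=y-y'$ and $d_j=\phi(w_j^\top x+b_j)-\phi(w_j^\top x'+b_j)$. Then $|d_j|\le2$, $\|\nabla d_j\|\le C\Lambda$ and $\|\nabla^2d_j\|\le C\Lambda^2$. One local step performs the simultaneous updates
$$a\leftarrow\big(I-\tfrac\eta2dd^\top\big)a+\tfrac\eta2e\,d,\qquad w_j\leftarrow w_j+\eta\,a_j\cdot\tfrac12(e-a^\top d)\nabla d_j .$$
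The matrix $I-\frac\eta2dd^\top$ has norm at most one. The output layer $a^{(k)}$ after $k$ steps therefore satisfies
$$\|a^{(k)}\|\le\|a\|+C\eta K\Lambda\le C\Lambda .$$
Each step thus moves $a$ by at most $C\eta\Lambda$ and $W$ by at most $C\eta\Lambda^3$. This proves (a), also for every initial segment of the local steps.

Along the local path, $d$ changes by at most $C\eta K\Lambda^4$. Hence $\nabla_a\ell=-\frac12(e-a^\top d)d$ differs from its value at the starting model by at most $C\eta K\Lambda^5$. Summing proves (b), again for every initial segment.

Now let $a=0$. The bounds above give
$$|a_j^{(k-1)}|\le C\eta K\Lambda,\qquad\Big|a_j^{(k-1)}-\eta\sum_{l<k}h_l\Big|\le C\eta^2K^2\Lambda^5 .$$
At step $k$, the vector $\frac12(e-a^\top d)\nabla d_j$ differs from $J_k$ by at most $C\eta K\Lambda^6$, and $\|J_k\|\le C\Lambda^2$. So step $k$ changes $w_j$ by $\eta^2\sum_{l<k}h_lJ_k$, up to an error $C\eta^3K^2\Lambda^7$. Summing over $k$ proves (c). ∎

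**Lemma 3.** *Let $(\omega,b)$ have a positive density on $\mathbb R^{s+1}$, and let $\bar\phi$ be as in Section 7. The functions*
$$z\mapsto\mathbb E\big[\alpha(\omega,b)\,\bar\phi(\omega^\top z+b)\big],\qquad\alpha\text{ bounded and measurable},$$
*are dense in $L^2(\mathcal N(0,I_s))$.*

*Proof.* These functions form a linear space. Suppose $r\in L^2$ is orthogonal to it. By Fubini's theorem, the continuous function
$$I(\omega,b)=\mathbb E_z\big[r(z)\,\bar\phi(\omega^\top z+b)\big]$$
vanishes almost everywhere, and hence everywhere.

All derivatives of $\bar\phi$ are bounded, since it is the Gaussian smoothing of a bounded function. Differentiating $I$ in $\omega$ at $\omega=0$ gives
$$\bar\phi^{(k)}(b)\,\mathbb E\big[r(z)z^{\otimes k}\big]=0\quad\text{for all }b\text{ and all }k\ge0 .$$
The function $\bar\phi$ is bounded and nonconstant, so it is not a polynomial. Thus no $\bar\phi^{(k)}$ vanishes identically. It follows that $r$ is orthogonal to every polynomial, and so $r=0$. ∎
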